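# A Trace Threshold for the Inertia-Free Curvature Test at Saddle Points with a Gaussian Cubic Term

Claude

*Autonomous unpublished manuscript*

**Abstract** Inertia-free line-search methods accept a Newton step when the curvature along that step is sufficiently positive. We ask what this test measures near a saddle point. We consider unconstrained problems in $n$ variables and a stationary point at which the Hessian $H$ and its inverse are bounded and the third derivative is an isotropic Gaussian tensor. We prove that, with high probability and for a number of Newton iterations proportional to $n$, every test after the first sees almost the same curvature, $\operatorname{tr}H^{-1}/\operatorname{tr}H^{-2}$. This gives a threshold for nearby starting points that are independent of the tensor and pass the first test with a margin. If the ratio exceeds the test tolerance by a fixed margin, the method reaches distance $2^{-2^{\Omega(n)}}$ from the saddle without regularizing, even if most eigenvalues are negative. If the ratio is negative by a fixed margin, the method does not converge to the saddle. For Hessians whose eigenvalues have modulus at least one and are close to one except for a small fixed fraction, we also prove exact convergence from an open cone, with probability tending to one.

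**Keywords** inertia · curvature test · line-search · saddle points · random tensors

## 1 Introduction

Line-search solvers such as IPOPT [18] guard against negative curvature by reading the inertia from a factorization and regularizing the Hessian until the inertia is correct. Chiang and Zavala [5] replaced this check by one inequality on the computed step, which can be used with any linear solver. They proved global convergence in the first-order sense and observed that less regularization is needed. They also pointed out a risk: the iterates might be drawn to stationary points with larger objective values. In their benchmark the inertia-based strategy found the better value on 81 instances and the worse value on about 40, and they left the matter undecided.

Much is known about how other methods behave near saddle points. Gradient methods avoid strict saddles from almost every starting point [12], also with a suitable line search [13]. The unguarded Newton method is attracted to every nondegenerate stationary point, which has motivated modifications of the Hessian spectrum [6,14]. Recent Krylov-based methods avoid saddles by using directions of nonpositive curvature, under additional assumptions [21], or by randomizing the inner solver [8]. These results do not cover a method that keeps the exact Newton step whenever a single curvature inequality holds.

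Near a nondegenerate stationary point, the Newton step points at that point, so the test probes the Hessian along the current error. After one iteration the direction of the error is produced by the third derivative. This suggests a question that, to our knowledge, has not been studied: *which property of the Hessian does the test measure in place of the inertia?*

In this work we answer the question when the Hessian $H$ and its inverse are bounded and the third derivative is an isotropic Gaussian tensor. The answer is

$$\chi(H):=\frac{\operatorname{tr}H^{-1}}{\operatorname{tr}H^{-2}}, \tag{1}$$

the mean of the eigenvalues $\lambda_i$ with weights $\lambda_i^{-2}$. Theorem 1 shows that, for a number of iterations proportional to $n$, the Newton error directions are close to those of independent Gaussian vectors multiplied by $H^{-1}$. The curvature test is therefore a one-sample trace estimator in the sense of Hutchinson [10]. Theorem 2 turns this into a threshold for a given nearby starting point, in a neighborhood whose size does not depend on $n$. Its positive part concerns finitely many iterations, although their accuracy is doubly exponential in $n$. Theorem 3 gives convergence of the infinite sequence from an open cone, for a narrower class of Hessians that still allows a number of negative eigenvalues proportional to $n$.

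Our tools have the following origins. The study of a quadratically convergent iteration through a map on directions goes back at least to Hubbard and Papadopol [9]. Here that map is a preconditioned tensor power iteration, and the stability of tensor power iterations at fixed points is analyzed in [11]. We use the Gaussian conditioning technique of [3,4], exposing one matrix slice of the tensor at a time in the spirit of [16]. The closest analyses are those of Wu and Zhou [19,20], who follow tensor power iteration for a growing number of steps in overcomplete and spiked models. Our setting has an indefinite preconditioner, a linear number of steps, and perturbations that depend on the exposed slices. The new ingredient is that the first-order effect of the past dies out after three iterations. Theorem 3 rests on the ground-state theorem for the spherical 3-spin model [1,15].

Section 2 states the method and the model. Section 3 analyzes the Newton iterates, and Section 4 applies the analysis to the inertia-free strategy. Section 5 lists what remains open.

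## 2 Line-Search Framework

We minimize $f:\mathbb R^n\to\mathbb R$ and write $g_k:=\nabla f(x_k)$ and $W_k:=\nabla^2f(x_k)$. Without constraints the filter plays no role, and both curvature conditions of [5] reduce to

$$d_k^T(W_k+\delta I)d_k\ge\alpha\|d_k\|^2,\qquad d_k:=-(W_k+\delta I)^{-1}g_k, \tag{2}$$

with a tolerance $\alpha>0$. The same holds for linear equality constraints and a feasible starting point, in orthonormal coordinates on the feasible set.

INERTIA-FREE LINE SEARCH (IFR)

- **IFR-1** Set $\delta\leftarrow0$. If $W_k$ is nonsingular and (2) holds, go to IFR-3.
- **IFR-2** Increase $\delta$ until $W_k+\delta I$ is nonsingular and (2) holds.
- **IFR-3** Backtrack from $s=1$ until $f(x_k+sd_k)\le f(x_k)+\eta\,s\,g_k^Td_k$, and set $x_{k+1}\leftarrow x_k+sd_k$.

Here $\eta\in(0,1/4]$. The rule for increasing $\delta$ does not affect our results. Since (2) implies $g_k^Td_k\le0$, the values $f(x_k)$ never increase.

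For a symmetric 3-tensor $T$, we write $T[a]$, $T[a,b]$, and $T[a,b,c]$ for the matrix, vector, and scalar obtained by contraction. The norm $\|T\|$ is the maximum of $T[a,b,c]$ over unit vectors. We place the stationary point at the origin and fix $\kappa\ge1$.

**Assumptions (S)**

- (S1) $f(x)=\frac12x^THx+\frac16T[x,x,x]+R(x)$, where $H$ is symmetric, $\|H\|\le\kappa$, and $\|H^{-1}\|\le\kappa$.
- (S2) $R$ is twice continuously differentiable, $R(0)=0$, $\nabla R(0)=0$, and $\|\nabla^2R(x)\|\le\kappa\|x\|^2$ for $\|x\|\le1/\kappa$.
- (S3) $H$ and $R$ are deterministic. The tensor $T$ is $\sqrt{3/n}$ times the symmetrization of an $n\times n\times n$ array of independent standard normal variables.

Assumption (S1) is the local form of the bounds on the iteration matrix and its inverse used in [5]. By (S3), in every orthonormal basis the entries of $T$ are independent up to symmetry. For distinct $i,j,l$, the entries $T_{iii}$, $T_{iij}$, $T_{ijl}$ have variances $3/n$, $1/n$, $1/(2n)$. Moreover,

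$$\operatorname{Var}\langle T,A\rangle\le\tfrac3n\|A\|_F^2\quad\text{for every array }A. \tag{3}$$

A union bound over three $1/6$-nets of the sphere gives an absolute constant $C_0$ such that $\|T\|\le C_0$ with probability at least $1-e^{-n}$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\kappa$. Bounds on vectors and matrices refer to the Euclidean and spectral norms.

**Lemma 1** *Let (S1) and (S2) hold and let $\|T\|\le C_0$. There is a constant $C_1\ge1$ such that the following hold at $x=ru$ whenever $\|u\|=1$ and $0<r\le1/(2C_1)$.*

*(i) The Hessian $W$ at $x$ has the inertia of $H$, and the Newton iterate $x^+:=x-W^{-1}\nabla f(x)$ satisfies*

$$x^+=\tfrac12r^2H^{-1}(T[u,u]+\Delta),\qquad\|\Delta\|\le C_1r,\qquad\|x^+\|\le C_1r^2. \tag{4}$$

*(ii) If $u^THu\ge\alpha+C_1r$, then IFR moves from $x$ to $x^+$ without regularization.*

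*(iii) If $u^THu<\alpha-C_1r$, then the Newton step fails (2). If $u^THu<-C_1r$, then $f(x)<f(0)$.*

Proof: We have $g:=\nabla f(x)=Hx+\frac12T[x,x]+O(r^3)$ and $W=H+T[x]+O(r^2)$. For small $r$, the matrix $W$ has the inertia of $H$ and $HW^{-1}=I+O(r)$. Since $Wx^+=Wx-g=\frac12T[x,x]+O(r^3)$, we obtain (4).

The Newton step is $d=-x+O(r^2)$, and hence

$$\frac{d^TWd}{\|d\|^2}=u^THu+O(r),\qquad g^Td=-r^2u^THu+O(r^3),\qquad f(x)=\tfrac12r^2u^THu+O(r^3).$$

These identities give (iii) and the validity of (2) in (ii). Because $f(x^+)=O(r^4)$, we also have

$$f(x)+\eta g^Td-f(x^+)=(\tfrac12-\eta)r^2u^THu+O(r^3).$$

This is nonnegative in case (ii) for large $C_1$, so the unit stepsize is accepted. □

Part (i) shows that an inertia-based strategy refuses the Newton step throughout a neighborhood of a saddle. For IFR, the decision depends on the direction $u$, which evolves by (4).

Some assumption on $T$ is needed to predict this direction. Suppose that $R=0$ and $T[x,x,x]=(v^Tx)^3$ for an eigenvector $v$ of $H$. Then one Newton step leads to a multiple of $v$, and all later tests see only the eigenvalue of $v$.

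## 3 Newton Iterates

In this section $x_0,x_1,\dots$ are the iterates of the unguarded Newton method. We set

$$\sigma:=\big(\tfrac1n\operatorname{tr}H^{-2}\big)^{1/2},\qquad G:=H^{-1}/\sigma,$$

so that $\operatorname{tr}G^2=n$ and $\|G\|\le\kappa^2$.

We use two standard concentration bounds [17]. Let $\zeta\sim N(0,I/n)$, let $B$ be a fixed matrix, and let $0<\varepsilon\le1$. Each of the following statements fails with probability at most $2e^{-c_0\varepsilon^2n}$, where $c_0$ is an absolute constant:

$$|\zeta^TB\zeta-\tfrac1n\operatorname{tr}B|\le\varepsilon\|B\|, \tag{5}$$

$$\|B\zeta\|\le2\varepsilon\|B\|\qquad\text{if }\operatorname{rank}B\le\varepsilon^2n. \tag{6}$$

**Theorem 1** *Let (S) hold. There are constants $c,C$ with the following property. Let $0<\varepsilon\le c$ and $K:=\lfloor c\varepsilon^2n\rfloor$, and fix $x_0$ with $0<\|x_0\|\le c\varepsilon$. On an extension of the probability space there are independent vectors $\zeta_0,\dots,\zeta_{K-1}\sim N(0,I/n)$ such that, with probability at least $1-Ce^{-c\varepsilon^2n}$, we have $\|T\|\le C_0$, the Newton iterates $x_1,\dots,x_K$ exist and are nonzero, and*

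$$\left\|\frac{x_{k+1}}{\|x_{k+1}\|}-G\zeta_k\right\|\le C\varepsilon,\qquad\left|\frac{\|x_{k+1}\|}{\|x_k\|^2}-\frac\sigma2\right|\le C\varepsilon\qquad(0\le k<K). \tag{7}$$

Proof: We may assume that $K\ge1$, since otherwise the probability bound is vacuous for $C\ge e$. In particular, $\varepsilon^2n\ge1$.

*Step 1: exposing the tensor.* Let $u_k:=x_k/\|x_k\|$, and let $e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of $u_0,u_1,\dots$. Let $P_k$ be the orthogonal projector onto $E_k:=\operatorname{span}(e_0,\dots,e_k)$, with $P_{-1}:=0$. If the construction breaks down at some index, we continue it by choosing $u_k=e_k\perp E_{k-1}$ measurably. Step 3 shows that this does not happen on the event of interest.

The Newton step at $x_j$ depends on $T$ only through the matrix $T[x_j]$. Hence $u_k$ and $e_k$ are determined by the slices $T[e_0],\dots,T[e_{k-1}]$. By isotropy and independence of the entries, induction on $k$ shows that the restriction of $T$ to $E_{k-1}^\perp$, given these slices, has the unconditioned Gaussian law on that subspace.

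We expose the slice $T[e_k]$ in two stages. We first expose all of it except

$$\xi_k:=(I-P_k)T[e_k,e_k],$$

and denote by $\mathcal G_k$ the information available at that moment. We then expose $\xi_k$. Given $\mathcal G_k$, this vector is centered Gaussian with covariance $(I-P_k)/n$. By adding an auxiliary Gaussian vector in $E_k$, we can write $\xi_k=(I-P_k)\zeta_k$, where $\zeta_k\sim N(0,I/n)$ is independent of $\mathcal G_k$. We include $\zeta_k$ in $\mathcal G_{k+1}$, so the vectors $\zeta_k$ are independent.

For $a\in E_k$ we have

$$T[a]=L_k(a)+(a^Te_k)\,(\xi_ke_k^T+e_k\xi_k^T), \tag{8}$$

where the linear, symmetric-matrix-valued map $L_k$ is $\mathcal G_k$-measurable. Define the $\mathcal G_k$-measurable quantities

$$m_k:=L_k(u_k)u_k,\quad b_k:=Gm_k,\quad a_k:=P_kb_k,\quad\beta_k:=e_k^Tb_k,\quad p_k:=\|P_{k-1}u_k\|.$$

Since $\xi_k\perp u_k$, equation (8) gives

$$T[u_k,u_k]=(1-p_k^2)\,\xi_k+m_k. \tag{9}$$

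Thus $m_k$ is the part of the next direction that is determined by the past. We must show that it stays small.

*Step 2: an event of high probability.* We first require

$$\|T\|\le C_0,\qquad|T[e_k,e_k,e_k]|\le\varepsilon\quad(k\le K),\qquad\sup_{\|a\|=1}\tfrac1n|\operatorname{tr}(G^jT[a])|=O(\varepsilon)\quad(j=2,3). \tag{10}$$

Each $T[e_k,e_k,e_k]$ has law $N(0,3/n)$. The supremum in (10) is the norm of a centered Gaussian vector whose covariance has norm $O(n^{-2})$, by (3). It is therefore $O(n^{-1/2})$ with probability at least $1-e^{-n}$.

On the event (10), equation (8) yields $L_k(a)=O(\|a\|)$ and $\frac1n\operatorname{tr}(G^jL_k(a))=O(\varepsilon\|a\|)$ for $j=2,3$. In particular, $m_k$, $b_k$, and $a_k$ are $O(1)$.

Next put $\omega_k:=G\zeta_k$. For each $k<K$ we require

$$\|\omega_k\|=1+O(\varepsilon),\qquad\|P_k\zeta_k\|+\|P_k\omega_k\|+|\omega_k^Tb_k|+|\omega_k^TGe_k|=O(\varepsilon), \tag{11}$$

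$$|\omega_k^TL_k(a)\omega_k|+|\omega_k^TL_k(a)(b_k-a_k)|=O(\varepsilon)\quad\text{for all unit }a\in E_k, \tag{12}$$

$$\|P_kGL_k(a_k)\omega_k\|+|\omega_k^TGL_k(a_k)\omega_k|=O(\varepsilon). \tag{13}$$

These follow from (10) and from (5) and (6), applied conditionally on $\mathcal G_k$. For the quadratic terms, we apply (5) to $G^2$, to $G^2L_k(a_k)G$, and to $GL_k(a)G$ for each $a$ in a $1/2$-net of the unit sphere of $E_k$. The net has at most $5^{k+1}$ points, and linearity in $a$ extends the bound to the sphere at the cost of a factor two.

Every other term is controlled by a $\mathcal G_k$-measurable linear map of rank at most $k+1$ applied to $\zeta_k$, so (6) applies. This includes the second term of (12), viewed as a linear functional of $a\in E_k$.

The total failure probability of (10)–(13) is at most $CK5^Ke^{-c'\varepsilon^2n}$ for an absolute $c'>0$. For small $c$ this is at most $Ce^{-c\varepsilon^2n}$. The rest of the proof is deterministic.

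*Step 3: one iteration.* By Lemma 1, the norms $\|x_k\|$ do not increase, and (4) holds with $\|\Delta\|\le\varepsilon$. Suppose that the construction has not broken down up to index $k<K$ and that

$$p_k+\|m_k\|\le\sqrt\varepsilon. \tag{14}$$

Then $a_k$ and $b_k$ are $O(\sqrt\varepsilon)$. Write $\omega:=\omega_k$. From (9) and (11),

$$G(T[u_k,u_k]+\Delta)=\omega+b_k+O(\varepsilon).$$

The norm of this vector is $1+O(\varepsilon)$, because $\omega^Tb_k$ and $\|b_k\|^2$ are $O(\varepsilon)$. Consequently,

$$u_{k+1}=\omega+b_k+O(\varepsilon),\qquad\|x_{k+1}\|=\tfrac\sigma2\|x_k\|^2(1+O(\varepsilon)). \tag{15}$$

Split $u_{k+1}=y+v$ with $y:=P_ku_{k+1}$. By (11),

$$y=a_k+O(\varepsilon),\qquad v=\omega+(b_k-a_k)+O(\varepsilon). \tag{16}$$

For small $\varepsilon$ we have $v\ne0$, so the construction continues, and $e_{k+1}=v/\|v\|=\omega+O(\sqrt\varepsilon)$. Equation (9) at index $k+1$ gives

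$$m_{k+1}=T[y,y]+2T[y,v]+P_{k+1}T[v,v].$$

The first term is $O(\varepsilon)$. For the second, we use (16), (8), and $e_k^T\omega=O(\varepsilon)$ to obtain

$$T[y,v]=T[a_k]\omega+O(\varepsilon)=L_k(a_k)\omega+\beta_k(\xi_k^T\omega)e_k+O(\varepsilon).$$

The component of the third term along $e_{k+1}$ is $O(\varepsilon)$ by (10). For a unit vector $a\in E_k$, we have $T[a,v,v]=v^TL_k(a)v$ because $v\perp e_k$, and this is $O(\varepsilon)$ by (16) and (12). We conclude that

$$m_{k+1}=2L_k(a_k)\omega+2\beta_k(\xi_k^T\omega)e_k+O(\varepsilon),\qquad\xi_k^T\omega=O(1). \tag{17}$$

We draw three consequences from (17). First, $|\beta_k|\le\|a_k\|$ gives $m_{k+1}=O(\|a_k\|+\varepsilon)$, which is $O(\sqrt\varepsilon)$. Second, (13) gives $P_kb_{k+1}=O(|\beta_k|+\varepsilon)$. Third, (11) and (13) give

$$\beta_{k+1}=\omega^TGm_{k+1}+O(\varepsilon)=2\omega^TGL_k(a_k)\omega+2\beta_k(\xi_k^T\omega)\,\omega^TGe_k+O(\varepsilon)=O(\varepsilon).$$

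We also have $\|a_{k+1}\|\le\|P_kb_{k+1}\|+|\beta_{k+1}|$ and $p_{k+1}=\|y\|$. Hence there is a constant $A\ge1$, depending only on $\kappa$, such that (14) implies

$$|\beta_{k+1}|\le A\varepsilon,\qquad\|a_{k+1}\|\le A(|\beta_k|+\varepsilon),\qquad p_{k+1}+\|m_{k+1}\|\le A(\|a_k\|+\varepsilon). \tag{18}$$

*Step 4: induction.* The system (18) is triangular, so errors do not accumulate even though $A$ may be large. We claim that, for all $k\le K$,

$$|\beta_k|\le A\varepsilon,\qquad\|a_k\|\le2A^2\varepsilon,\qquad p_k+\|m_k\|\le3A^3\varepsilon. \tag{19}$$

We have $p_0=0$ and $m_0=T[e_0,e_0,e_0]e_0$, so (19) holds for $k=0$ if we take $A\ge\kappa^2$. Choose $c\le1/(9A^6)$. Then (19) implies (14), and (18) gives (19) at the next index. Finally, (19) gives $b_k=O(\varepsilon)$, and (7) follows from (15). □

The theorem makes no use of the signs of the eigenvalues. It therefore also describes the Newton method at minimizers.

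## 4 Inertia-Free Strategy

We now return to IFR and show that its behavior is governed by the number $\chi(H)$ in (1).

**Theorem 2** *Let (S) hold. There are constants $c,C$ with the following property. Let $0<\gamma\le1$ and $K:=\lfloor c\gamma^2n\rfloor$, and fix $x_0$ with*

$$0<\|x_0\|\le c\gamma,\qquad x_0^THx_0\ge(\alpha+\gamma)\|x_0\|^2. \tag{20}$$

*With probability at least $1-Ce^{-c\gamma^2n}$, the first iteration of IFR is a full Newton step and the following hold.*

*(i) If $\chi(H)\ge\alpha+\gamma$, then the first $K$ iterations are full Newton steps without regularization, and $\|x_k\|\le2^{-2^k}$ for $k\le K$.*

*(ii) If $\chi(H)\le\alpha-\gamma$, then the Newton step at $x_1$ is rejected.*

*(iii) If $\chi(H)\le-\gamma$, then $f(x_1)<f(0)$, and the origin is not a limit point of the iterates.*

Proof: We may again assume that $K\ge1$. Apply Theorem 1 with $\varepsilon=\gamma/C_2$, where $C_2$ is a large constant. Also apply (5) to each $\zeta_k$ with $B=GHG$, for which $\frac1n\operatorname{tr}B=\chi(H)$. With the stated probability, the directions $u_k$ of the Newton iterates satisfy

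$$u_k^THu_k=\chi(H)+O(\varepsilon)\qquad(1\le k\le K). \tag{21}$$

Choose $C_2$ so that the error in (21) is at most $\gamma/2$. Then choose $c$ so that Theorem 1 covers $x_0$ and $K$, and so that $C_1\|x_0\|<\gamma/2$.

By (20) and Lemma 1(ii), the first iteration is a full Newton step. In case (i), equation (21) and Lemma 1(ii) show by induction that IFR follows the Newton iterates. From (4) we then have $C_1\|x_k\|\le(C_1\|x_0\|)^{2^k}\le2^{-2^k}$.

Parts (ii) and (iii) follow from Lemma 1(iii) at $x_1$. In case (iii), all later objective values are at most $f(x_1)<f(0)$, so no subsequence converges to the origin. □

Several comments are in order.

- The probability bound is informative as soon as $\gamma$ is a large multiple of $n^{-1/2}$. For the tolerances used in [5], which are $10^{-10}$ or smaller, the threshold is essentially the sign of $\operatorname{tr}H^{-1}$. For fixed $\gamma$ and large $n$, part (i) means that a solver with any practical stopping tolerance reports convergence at the saddle.

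- Suppose that $x_0$ is drawn uniformly from the ball of radius $c\gamma$, independently of $T$. Its Rayleigh quotient is within $\gamma$ of $\frac1n\operatorname{tr}H$, except with probability $Ce^{-c\gamma^2n}$. Thus (20) holds with high probability if $\frac1n\operatorname{tr}H\ge\alpha+2\gamma$. If instead $\frac1n\operatorname{tr}H\le-2\gamma$, then with high probability $f(x_0)<f(0)$ and the saddle is avoided.

- A saddle with at most $n/(2+2\kappa^2)$ negative eigenvalues has $\frac1n\operatorname{tr}H\ge1/(2\kappa)$ and $\chi(H)\ge1/(2\kappa^3)$. For small $\alpha$, every such saddle falls under part (i).

- The number of negative eigenvalues can be much larger. For $0<\nu<1$, take $\nu n/2$ eigenvalues equal to $\nu/4$, another $\nu n/2$ equal to $4/\nu$, and the rest equal to $-1$. Then $\frac1n\operatorname{tr}H\ge1$ and $\chi(H)\ge\nu^2/16$. For small $\alpha$, part (i) therefore applies to saddles at which 99% of the eigenvalues are negative.

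### 4.1 Convergence from an Open Set

Theorem 2 does not say what happens after iteration $K$. We now exhibit a cone that the iterates never leave. We need the following result of Auffinger, Ben Arous, and Černý [1] and of Subag [15].

**Ground-state theorem.** *Let $h_N$ be the centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $(u^Tv)^3/N$. There is a constant $E_0>2\sqrt{2/3}$ such that:*

*(a) $\max h_N\to E_0$ in probability as $N\to\infty$;*

*(b) for every $\nu>0$ there is an $E<E_0$ such that, for large $N$, the expected number of critical points with value at least $E$ is at most $e^{\nu N}$.*

Numerically, $E_0\approx1.657$ and $2\sqrt{2/3}\approx1.633$. This small gap makes the ground state attracting for the map on directions. We set

$$\theta:=\tfrac15\big(\sqrt3E_0-2\sqrt2\big)>0.$$

The next lemma adapts the Kac–Rice computation of [1] to control both ends of the spectrum of a slice, including directions outside the subspace on which we maximize.

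**Lemma 2** *There is an absolute constant $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, let $T$ be as in (S3), and let $U$ be a fixed subspace of dimension $N\ge(1-\rho)n$. With probability tending to one as $n\to\infty$, there are a unit vector $u\in U$ and a number $\lambda>0$ such that*

$$\|T[u,u]-\lambda u\|\le2\sqrt\rho,\qquad2\|Y\|\le\lambda-2\theta, \tag{22}$$

*where $Y$ is the compression of $T[u]$ to the orthogonal complement of $u$ in $\mathbb R^n$.*

Proof: The function $h(u):=T[u,u,u]$ on the unit sphere of $U$ has the law of $\sqrt{3N/n}\,h_N$. Choose $E$ from (b) for $\nu=\theta^2/8$. After increasing $E<E_0$ if necessary and choosing $\rho_0$ small, we have

$$\ell:=\sqrt{3N/n}\,E\ge2\sqrt2+4\theta.$$

Call a critical point of $h$ *high* if $h(u)\ge\ell$. Call a high critical point *bad* if $\|Y\|>\sqrt2+\theta$.

At a fixed $u$, the value $\lambda=h(u)$, the spherical gradient of $h$, and the matrix $Y$ are independent. The spherical Hessian is $6Y_U-3\lambda I$, where $Y_U$ is the compression of $Y$ to $U\cap u^\perp$. Put $D_\lambda:=|\det(\lambda I-2Y_U)|$. The Kac–Rice formula [2, Chapter 6] provides a measure $\mu$ such that the expected numbers of high and of bad critical points are

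$$\int_\ell^\infty\mathbb E[D_\lambda]\,d\mu(\lambda)\qquad\text{and}\qquad\int_\ell^\infty\mathbb E\big[D_\lambda\mathbf 1_{\{\|Y\|>\sqrt2+\theta\}}\big]\,d\mu(\lambda). \tag{24}$$

Here $\sqrt n\,Y$ is a standard Gaussian symmetric matrix with respect to the Frobenius norm. By [7],

$$\mathbb P(\|Y\|>\sqrt2+\theta)\le2e^{-\theta^2n/2}. \tag{25}$$

We claim that $\mathbb E[D_\lambda^2]\le C(\mathbb E[D_\lambda])^2$ for all $\lambda\ge\ell$ and large $n$, with an absolute constant $C$. Let $X$ be the sum of $\log\max\{|\lambda-2t|,\theta\}$ over the eigenvalues $t$ of $Y_U$. By the Hoffman–Wielandt inequality, $X$ is a $(2/\theta)$-Lipschitz function of $\sqrt n\,Y$. Gaussian concentration gives

$$\mathbb E\,e^{2X}\le Ce^{2\mathbb EX},\qquad\mathbb P(X\ge\mathbb EX-C)\ge\tfrac34.$$

We always have $D_\lambda\le e^X$, and equality holds when $\|Y\|\le\sqrt2+\theta$. With (25), this gives $\mathbb E[D_\lambda]\ge\frac12e^{\mathbb EX-C}$ for large $n$, and the claim follows.

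By the Cauchy–Schwarz inequality and (25), the second integral in (24) is at most $Ce^{-\theta^2n/4}$ times the first. The first is at most $e^{\theta^2n/8}$ by (b). Hence, with probability tending to one, there is no bad critical point.

Let $u$ maximize $h$ and let $\lambda=h(u)$. By (a), this point is high with probability tending to one. If it is high and not bad, then $2\|Y\|\le2\sqrt2+2\theta\le\lambda-2\theta$.

Since $u$ is critical, $T[u,u]-\lambda u$ lies in $U^\perp$. The vector $u$ depends only on the restriction of $T$ to $U$. Given that restriction, $T[u,u]-\lambda u$ is centered Gaussian with covariance $I/n$ on a space of dimension at most $\rho n$. Its norm exceeds $2\sqrt\rho$ with probability at most $e^{-\rho n/2}$. □

**Theorem 3** *For every $\kappa\ge1$ there are constants $\rho,\psi,t_0>0$ with the following property. Let (S) hold and let $\alpha\le1/2$. Suppose that all eigenvalues of $H$ have modulus at least one and that all but at most $\rho n$ of them lie in $[1,1+\rho]$. With probability tending to one as $n\to\infty$, there is a unit vector $u$ such that, from every point of the open set*

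$$\mathcal C:=\{t(u+z):\ 0<t<t_0,\ z\perp u,\ \|z\|<\psi\},$$

*IFR takes only full Newton steps, never regularizes, and converges Q-quadratically to the origin.*

Proof: Let $U$ be the sum of the eigenspaces of $H$ with eigenvalues in $[1,1+\rho]$. We work on the event of Lemma 2 intersected with $\{\|T\|\le C_0\}$. Let $G_0$ be the identity on $U$ and equal to $H^{-1}$ on $U^\perp$. Then $G_0$ is symmetric, $G_0u=u$, $\|G_0\|\le1$, and $\|H^{-1}-G_0\|\le\rho$.

Let $x=t(u+z)\in\mathcal C$, with $\psi\le1$. We have $T[u,z]=Yz+(z^TT[u,u])u$, and $z^TT[u,u]=O(\sqrt\rho)$ by (22). Therefore

$$T[u+z,u+z]=\lambda u+2Yz+O(\sqrt\rho+\psi^2).$$

From (4),

$$x^+=\tfrac12t^2(\lambda u+2G_0Yz+w),\qquad\|w\|\le C(\sqrt\rho+\psi^2+t_0).$$

Choose $\psi\le1/(8\kappa)$ with $C\psi\le\theta/3$. Then choose $\rho\le\rho_0$ and $t_0$ such that $C\sqrt\rho$ and $Ct_0$ are at most $\theta\psi/3$. These choices give $\|w\|\le\theta\psi$.

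The vector $G_0Yz$ is orthogonal to $u$. By (22), we can thus write $x^+=t^+(u+z^+)$ with $t^+>0$, $z^+\perp u$, and

$$\|z^+\|\le\frac{(\lambda-2\theta)\psi+\theta\psi}{\lambda-\theta\psi}<\psi.$$

After decreasing $t_0$, we also have $t^+\le\|x^+\|\le C_1\|x\|^2\le t/2$. Hence the Newton map sends $\mathcal C$ into itself.

Finally, the direction $v:=x/\|x\|$ satisfies $\|v-u\|\le\psi$, so

$$v^THv\ge u^THu-2\kappa\psi\ge\tfrac34.$$

For small $t_0$, Lemma 1(ii) shows that IFR takes the full Newton step at every point of $\mathcal C$. The rate follows from (4). □

The restriction on the spectrum can be exchanged for a different normalization of the cubic term. Let $H$ be any matrix satisfying (S1) and put $S:=(H^2)^{1/4}$. Suppose that the cubic term is $\frac16T[Sx,Sx,Sx]$, so that it is isotropic in the norm defined by the Hessian.

In the variables $Sx$, the Hessian has eigenvalues $\pm1$. The Newton iterates, the Armijo condition, and the product $d^TWd$ are unchanged, while $\|d\|^2$ changes by a factor of at most $\kappa$. Consequently, for small $\alpha$ and with adjusted constants, Theorem 3 holds for every such $H$ with at most $\rho n$ negative eigenvalues. If there are $q$ negative eigenvalues, then $\chi=1-2q/n$ in these variables, and the threshold of Theorem 2 lies at $q=n/2$.

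### 4.2 Alternative Tests

The behavior above is not caused by the particular form of (2). Whenever $g^Td<0$, the matrix

$$B:=I-\frac{dd^T}{\|d\|^2}-\frac{gg^T}{g^Td}$$

is positive definite and satisfies $Bd=-g$. Consider any rule that sees only the gradient and the step, and that accepts the Newton step whenever the Hessian is positive definite. Such a rule must accept every step in Theorem 2(i) and Theorem 3.

A remedy therefore needs additional information. When a fixed fraction of the eigenvalues is negative, a bounded number of power iterations started from the step provides it. Theorem 1 makes a random starting vector unnecessary.

**Proposition 1** *Let (S) hold and let $H$ have at least $\nu n$ negative eigenvalues, with $\nu>0$. There are an integer $j$ and constants $c,C$, depending only on $\kappa$ and $\nu$, with the following property. For each fixed $x_0$ with $0<\|x_0\|\le c$, with probability at least $1-Ce^{-cn}$, the Newton steps $d_k$ at the Newton iterates $x_k$ satisfy*

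$$y_k^TW_ky_k<0,\qquad y_k:=(I-\kappa^{-1}W_k^{-1})^jd_k,\qquad1\le k\le cn.$$

Proof: Let $Q:=H^{-1}(I-\kappa^{-1}H^{-1})^{2j}$. A positive eigenvalue of $H$ contributes at most $\kappa$ to $\operatorname{tr}Q$, and a negative one contributes at most $-\kappa^{-1}(1+\kappa^{-2})^{2j}$. We can therefore choose $j$ such that $\frac1n\operatorname{tr}Q\le-1$.

On the event of Theorem 1, we have $d_k=-\|x_k\|(G\zeta_{k-1}+O(\varepsilon))$ and $W_k=H+O(\varepsilon)$. Applying (5) with $B=Q$ gives

$$\frac{y_k^TW_ky_k}{\|x_k\|^2}=\frac{\operatorname{tr}Q}{n\sigma^2}+O(\varepsilon),$$

where the implied constant also depends on $j$. A sufficiently small fixed $\varepsilon$ gives the result. □

The vector $y_k$ costs $j$ backsolves with the existing factorization and requires no inertia information.

## 5 Conclusions

At a well-conditioned stationary point with an isotropic Gaussian cubic term, the inertia-free curvature test measures $\operatorname{tr}H^{-1}/\operatorname{tr}H^{-2}$ in place of the smallest eigenvalue. For nearby starting points that pass the first test with a margin, this number decides, outside a small window, whether the method keeps taking Newton steps for a number of iterations proportional to $n$. For a restricted class of Hessians, which allows a number of negative eigenvalues proportional to $n$, we also obtained quadratic convergence to the saddle from an open cone.

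Three questions remain open. The first is the fate of a typical trajectory after the horizon of Theorem 2, since the cone of Theorem 3 contains only an exponentially small fraction of all directions. The second is whether such a cone exists, with high probability, whenever $\chi(H)$ exceeds $\alpha$ by a fixed margin. The third concerns sparse third derivatives and nonlinear constraints. Both lie outside our model, so we make no claim about individual instances in the benchmark of [5].
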